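# Learning with Unknown Similarity Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A good similarity function makes a classification problem learnable from few labels. Balcan, Blum and Srebro [3, 4] showed that it is enough to hold $s$ candidate functions of which some convex combination is good. About $\log(s/\tau)/\gamma^2$ labels then suffice, where $\gamma$ is a margin and $\tau$ is the mass of a set of representative points. But someone must supply the candidates. Their note [4] ends by asking whether large classes of similarity functions can be handled without listing an $\epsilon$-net, and what can be transferred between related tasks.

These two questions meet in the following problem. Many tasks share a list of good similarity functions, but the list is hidden in a large linear class. Each task has few labels and its own input distribution. Can an efficient algorithm do as well as if it had been given the list?

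We determine the tradeoff between labels and computation for this problem. Let $\kappa$ bound the density of a task's inputs relative to the pooled inputs of all tasks. For one hidden function, fixed accuracy and $\kappa\le 1/\tau$, our results say that, for every integer $q\ge1$,

$$\text{reducing the labels per task to about }\ \frac{\tau^{-1/q}}{\gamma^2}\ \text{ has computational cost }\ (\kappa/\gamma)^{\Theta(q)} .$$

This holds up to a factor $O(q)$ in labels and a fixed polynomial in cost. The upper bound needs no generative model or separation assumption, and its label budget also applies to the training tasks. The lower bound is unconditional for statistical query algorithms.

In particular, the price of not knowing the similarity functions can be reduced in polynomial time to a factor $(\kappa/\gamma)^\zeta$ in labels, for any fixed $\zeta>0$. No statistical query algorithm of polynomial complexity reduces it to $(\kappa/\gamma)^{o(1)}$. For unrestricted input distributions we also find the exact exponent of the query precision required.

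## 2 Good Similarity Functions for Many Tasks

A *task* is a distribution $P$ over examples $(x,\ell)\in X\times\{-1,1\}$. We use the hinge-loss notion of goodness from [3, 4].

**Definition 1** *A function $K:X\times X\to[-1,1]$ is **$(\epsilon,\gamma,\tau)$-good** for $P$ if there is a possibly probabilistic set $R$ with $\Pr[R]\ge\tau$ such that*

$$\mathbf E_{(x,\ell)\sim P}\,[1-\ell g(x)/\gamma]_+\le\epsilon,\qquad\text{where } g(x)=\mathbf E_{(x',\ell')\sim P}[\ell'K(x,x')\mid x'\in R].$$

We are given $n$ base functions, collected in a vector $v(x,x')\in\mathbb R^n$ and scaled so that $\|v(x,x')\|\le1$. Norms of vectors and tensors are Euclidean. For a given $B\ge1$, call $K=\langle\alpha,v\rangle$ *admissible* if $\|\alpha\|^2\le B$ and $K$ takes values in $[-1,1]$. This covers signed combinations of kernels, bilinear similarities $x^\top Ax'$, and the class of all similarity functions on a finite domain.

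Following Baxter [5], tasks are drawn independently from a distribution called the *environment*. They are related through a library that the learner never sees.

**Definition 2** *An environment is **$(\epsilon_0,\gamma,\tau,s)$-good** if there are admissible $K^{(1)},\dots,K^{(s)}$ such that every task $P$ has an $(\epsilon_P,\gamma,\tau)$-good convex combination of them, with $\mathbf E\,\epsilon_P\le\epsilon_0$. It has **shift $\kappa$** if every task's marginal on $X$ is at most $\kappa D$, where the pooled marginal $D$ is the average of the task marginals.*

The combination and the representative set may both depend on the task. Shift $1$ means that all tasks have the same marginal.

A *meta-learner* draws training tasks, takes unlabeled examples and a few labeled examples from each, and outputs a learning algorithm. Its *error* is the expected error of that algorithm's classifier on a fresh task. The parameters $B,s,\gamma,\tau,\kappa$ are known, and $\gamma\le1$. Time counts examples, evaluations of $v$, real arithmetic operations, and eigendecompositions at cubic cost.

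With the library in hand, the method of [4] reaches error $\epsilon_0+\epsilon$ from $O(\log(2s/\tau\gamma\epsilon)/(\gamma\epsilon)^2)$ labels. The same can be achieved without the library by testing a net of possible libraries on polynomially many tasks, but this takes exponential time.

As in [4], we replace $g$ by an average over unlabeled *landmarks*.

**Lemma 1** *Let $K,P,R,g$ be as in Definition 1. Draw $x'_1,\dots,x'_d$ independently, either from the marginal of $P$ (put $\pi=\tau$) or, under shift $\kappa$, from $D$ (put $\pi=\tau/\kappa$). One can jointly define a random set $J\subseteq[d]$ and signs $\ell'_j$ such that, with $J_+=\max(|J|,1)$ and $\hat g(x)=J_+^{-1}\sum_{j\in J}\ell'_jK(x,x'_j)$,*

$$\mathbf E[1/J_+]\le\frac{2}{\pi d}\qquad\text{and}\qquad \mathbf E|g(x)-\hat g(x)|\le\sqrt{\frac2{\pi d}}\quad\text{for every }x.$$

**Proof:** The marginal of $P(\cdot\mid R)$ has a density $f\le1/\pi$ with respect to the landmark distribution. Put $j$ in $J$ with probability $\pi f(x'_j)$, and then draw $\ell'_j$ from $P(\cdot\mid x'_j,R)$. The size of $J$ is binomial with parameters $d,\pi$, so $\mathbf E[1/J_+]\le\mathbf E[2/(|J|+1)]\le2/(\pi d)$. Given $J$, the selected examples are independent draws from $P(\cdot\mid R)$. Hence $\mathbf E[(g(x)-\hat g(x))^2\mid J]\le1/J_+$. ∎

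## 3 Learning with Unknown Similarity Functions

Our main result is that the library can be dispensed with.

**Theorem 1** *For every integer $q\ge1$ and every $\epsilon\in(0,1)$, there are meta-learners with error at most $\epsilon_0+\epsilon$ on $(\epsilon_0,\gamma,\tau,s)$-good environments, using the following resources.*

*(a) Under shift $\kappa$,*
$$O\!\left(\frac{q\,(\kappa s/\tau)^{1/q}}{\gamma^2\epsilon^2}\right)\text{ labels per task and time }\ \mathrm{poly}(n,B,s/\tau)\left(\frac{2\kappa}{\gamma\epsilon}\right)^{O(q)}.$$

*(b) With no restriction on the marginals,*
$$O\!\left(\frac{q\,(s/\tau)^{1/q}}{\gamma^2\epsilon^2}\right)\text{ labels per task and time }\ \mathrm{poly}(n,s/\tau)\left(\frac{2B}{\gamma\epsilon}\right)^{O(q)}.$$

*The label bounds hold for training tasks and new tasks alike. All implied constants and degrees are absolute.*

Note that the exponent of $n$ does not grow with $q$. If $\kappa\le s/\tau$, doubling $q$ removes $\kappa$ from the label bound in (a). For constant $\kappa,\gamma,\epsilon$, taking $q=\lceil\log_2(2s/\tau)\rceil$ gives $O(\log(2s/\tau))$ labels in polynomial time, as if the library were known. Taking $q=1+\lfloor\log(\kappa s/\tau)/(\zeta\log(2\kappa/\gamma\epsilon))\rfloor$ makes the time polynomial in every parameter.

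**Corollary 1** *For each fixed $\zeta>0$, error $\epsilon_0+\epsilon$ is achievable in time $\mathrm{poly}(n,B,s/\tau,\kappa,1/\gamma\epsilon)$ with*
$$O\!\left(\Big(\frac{\kappa}{\gamma\epsilon}\Big)^{\zeta}\,\frac{\log(2s/\tau)}{\gamma^2\epsilon^2}\right)\text{ labels per task.}$$

The idea of the proof is as follows. A learner does well on a task if its signed mistakes have little correlation with the hidden features $K^{(k)}(\cdot,x'_j)$. Any one feature may matter for very few tasks, so we control the $2q$-th moment of this correlation over tasks. We bound that moment by a linear function of a tensor built from the mistakes, and run a Perceptron across tasks to make the tensor small on average.

Two lemmas are needed. The first replaces the moment by a multilinear expression. Write $e_p(z)=\sum_{i_1<\dots<i_p}z_{i_1}\cdots z_{i_p}$.

**Lemma 2** *If $p$ is even, $2\le p\le m$ and $z\in[-1,1]^m$, then*
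$$\Big(\sum_i z_i\Big)^p\le2^p\,p!\,e_p(z)+(190\sqrt{pm})^p.$$

**Proof:** Since $p$ is even, we may assume $t=\sum_iz_i\ge0$.

Suppose first that $t\ge4\sqrt{pm}$, so that $2p/t\le1/2$. We show by induction that $ke_k\ge(t/2)e_{k-1}>0$ for $1\le k\le p$. The earlier cases give $0<e_{k-i}\le(2p/t)^{i-1}e_{k-1}$. Newton's identity $ke_k=\sum_{i=1}^k(-1)^{i-1}e_{k-i}\sum_jz_j^i$ then gives
$$ke_k\ge e_{k-1}\Big(t-m\sum_{i\ge2}(2p/t)^{i-1}\Big)\ge e_{k-1}(t-4pm/t)\ge(t/2)e_{k-1}.$$
Multiplying these inequalities yields $p!\,e_p\ge(t/2)^p$.

Now suppose that $t<4\sqrt{pm}$. For complex $w$ with $|w|=\sqrt{p/m}$,
$$\prod_i|1+wz_i|\le\exp(|w|t+|w|^2m/2)\le e^{4.5p}.$$
Cauchy's coefficient estimate gives $p!\,|e_p|\le p^p(m/p)^{p/2}e^{4.5p}\le(91\sqrt{pm})^p$. Thus $t^p-2^pp!\,e_p\le(4^p+182^p)(pm)^{p/2}$, which suffices. ∎

The tensors we need have $n^p$ entries, so we store only projections of them. A *chain* is a sequence of subspaces $V_0=\mathbb R$ and $V_l\subseteq V_{l-1}\otimes\mathbb R^n$ for $1\le l\le p$. Its *width* is the largest of their dimensions. We store an orthonormal basis of each $V_l$ in the coordinates of $V_{l-1}\otimes\mathbb R^n$. The orthogonal projections onto these spaces satisfy $\Pi_l=\Pi_l(\Pi_{l-1}\otimes I)$. Hence $\Pi_l(y_1\otimes\dots\otimes y_l)$ can be computed by $l$ small matrix-vector products.

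**Lemma 3** *Let $\omega$ be random, and let $\xi_1,\dots,\xi_p$ be independent given $\omega$. Let $Y_l=Y(\omega,\xi_l)\in\mathbb R^n$ satisfy $\mathbf E[Y_lY_l^\top\mid\omega]\preceq I$. Let $F=F(\omega,\xi_1,\dots,\xi_p)\in[-1,1]$ be arbitrary, and put*
$$G=\mathbf E[F\,Y_1\otimes\dots\otimes Y_p].$$
*Then $\|G\|\le1$. Given a chain $(V_l)$ of width $w$ and $\delta\in(0,1)$, one can compute a chain $V'_l\supseteq V_l$ of width at most $w+\lceil3p^2/\delta^2\rceil$, and $\hat G\in V'_p$, such that*
$$\mathbf E\|\hat G-\Pi'_pG\|^2\le\delta^2\qquad\text{and}\qquad\mathbf E\sup_{\|\beta\|\le1}|\langle G-\Pi'_pG,\beta^{\otimes p}\rangle|\le\delta.$$
*This takes $\mathrm{poly}(w,n,p,1/\delta)$ operations, evaluations of $F$ and $Y$, and draws of $\omega$. For each $\omega$, each $\xi_l$ is drawn at most twice.*

**Proof:** Given $\omega$, any tensor product of distinct $Y_l$ has second moment matrix at most $I$, and so does any orthogonal projection of it. If $\mathbf E\,UU^\top\preceq I$ and $|F|\le1$, then $\|\mathbf E\,FU\|\le1$ by Cauchy–Schwarz. In particular $\|G\|\le1$.

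Put $\rho=\lceil3p^2/\delta^2\rceil$, $W=(w+\rho)n$ and $N=W^2\rho^2$. We construct $V'_1,\dots,V'_p$ in order, with fresh draws at each step. Given $V'_{l-1}$, let
$$U_l=\Pi'_{l-1}(Y_1\otimes\dots\otimes Y_{l-1})\otimes Y_l,\qquad y_l=\mathbf E[FU_l\mid\omega,\xi_{l+1},\dots,\xi_p],\qquad C_l=\mathbf E\,y_ly_l^\top .$$
These vectors lie in $V'_{l-1}\otimes\mathbb R^n$, which has dimension at most $W$. By the first paragraph $\|y_l\|\le1$, so $\operatorname{tr}C_l\le1$.

To estimate $C_l$, draw $\omega,\xi_1,\dots,\xi_p$ and compute $FU_l$. Then redraw only $\xi_1,\dots,\xi_l$ to obtain $\tilde F\tilde U_l$. The matrix $F\tilde F\,U_l\tilde U_l^\top$ has mean $C_l$. Its expected squared Frobenius norm is at most $W^2$, because $U_l$ and $\tilde U_l$ are independent given $\omega$. The symmetrized average $\hat C_l$ of $N$ such matrices therefore satisfies $\mathbf E\|\hat C_l-C_l\|_{\rm op}\le1/\rho$.

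Let $V'_l$ be the span of $V_l$ and the top $\rho$ eigenvectors of $\hat C_l$ (all of them, if there are fewer). If $u\in V'_{l-1}\otimes\mathbb R^n$ is orthogonal to $V'_l$ and $\|u\|\le1$, then Weyl's inequality and the trace bound give
$$u^\top C_lu\le1/\rho+2\|\hat C_l-C_l\|_{\rm op}.\tag{1}$$

For $\|\beta\|\le1$, the vector $u_l=(\Pi'_{l-1}\otimes I-\Pi'_l)\beta^{\otimes l}$ is of this kind. Telescoping gives $(I-\Pi'_p)\beta^{\otimes p}=\sum_l u_l\otimes\beta^{\otimes(p-l)}$. By Cauchy–Schwarz,
$$|\langle G,u_l\otimes\beta^{\otimes(p-l)}\rangle|=\Big|\mathbf E\Big[\langle y_l,u_l\rangle\prod_{i>l}\langle\beta,Y_i\rangle\Big]\Big|\le\sqrt{u_l^\top C_lu_l}.$$
By (1), the expected supremum in the statement is at most $p\sqrt{3/\rho}\le\delta$.

Finally, let $\hat G$ be the average of $N$ fresh copies of $F\,\Pi'_p(Y_1\otimes\dots\otimes Y_p)$. Its mean squared error is at most $W/N\le\delta^2$. ∎

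**Proof of Theorem 1:** Put $(\pi,\Lambda)=(\tau/\kappa,\,2\kappa)$ in case (a) and $(\pi,\Lambda)=(\tau,B)$ in case (b). Set
$$p=2q,\qquad d=\Big\lceil\frac{32}{\pi\gamma^2\epsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{800^2\,p\,(2s/\pi)^{1/q}}{\gamma^2\epsilon^2}\Big\rceil,\qquad\delta=\frac1{4\sqrt d\binom mp\Lambda^q}.$$

*Features.* We first construct landmarks $x'_j$ and maps $Y_j:X\to\mathbb R^n$, for $j\in[d]$, such that on every task $P$
$$\mathbf E_{x\sim P}\,Y_j(x)Y_j(x)^\top\preceq I,\qquad K^{(k)}(x,x'_j)=\sqrt\Lambda\,\langle\beta_{kj},Y_j(x)\rangle.\tag{2}$$
Here the $\beta_{kj}$ are unknown vectors of norm at most $1$ that do not depend on the task.

In case (b), each task draws its own landmarks. Take $Y_j(x)=v(x,x'_j)$ and $\beta_{kj}=\alpha_k/\sqrt B$, where $\alpha_k$ is the coefficient vector of $K^{(k)}$.

In case (a), draw the landmarks once from $D$, which we sample by taking one point from a fresh task. Let $\Sigma_j=\mathbf E_{x\sim D}\,v(x,x'_j)v(x,x'_j)^\top$, and let $\hat\Sigma_j$ be its estimate from $\lceil16dB^2/\epsilon\rceil$ further points. By Chebyshev's inequality, with probability at least $1-\epsilon/4$ all $d$ estimates are within $1/(2B)$ in Frobenius norm. Call this event *success*. On success, $W_j=\hat\Sigma_j+I/(2B)$ satisfies $\Sigma_j\preceq W_j\preceq\Sigma_j+I/B$. Since $|K^{(k)}|\le1$, it follows that $\alpha_k^\top W_j\alpha_k\le2$. So (2) holds with
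$$Y_j(x)=(\kappa W_j)^{-1/2}v(x,x'_j),\qquad\beta_{kj}=W_j^{1/2}\alpha_k/\sqrt2 .$$
Until we bound the error, we condition on a successful outcome of this preprocessing.

*Learning one task.* A learner is specified by $d$ chains and a tensor $M_j$ in the last space of each. It reads examples $(x_1,\ell_1),\dots,(x_m,\ell_m)$ in order, predicts $\hat\ell_i$, and records the signed mistake $r_i=(\ell_i-\hat\ell_i)/2\in\{-1,0,1\}$. Define $S_{j,0}(i)=1$ and
$$S_{j,l}(i)=\sum_{i_1<\dots<i_l\le i}r_{i_1}Y_j(x_{i_1})\otimes\dots\otimes r_{i_l}Y_j(x_{i_l}).$$
With the convention $\operatorname{sign}0=1$, the prediction is
$$\hat\ell_i=\operatorname{sign}\sum_j\langle M_j,\,S_{j,p-1}(i-1)\otimes Y_j(x_i)\rangle.$$
This needs only the projections of the $S_{j,l}$ onto the $j$-th chain. They can be maintained using $S_{j,l}(i)=S_{j,l}(i-1)+S_{j,l-1}(i-1)\otimes r_iY_j(x_i)$.

The product of $r_i$ with the sum defining $\hat\ell_i$ is never positive. Adding these products over $i$ gives $\sum_j\langle M_j,S_{j,p}(m)\rangle\le0$. Therefore
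$$\sum_j\langle M_j,G_j\rangle\le0,\qquad\text{where }G_j=\binom mp^{-1}\mathbf E\,S_{j,p}(m)\tag{3}$$
and the expectation is over a fresh task and its examples.

Each $G_j$ has the form required by Lemma 3. Let $\omega$ consist of the task, its landmarks, a uniformly random set of positions $i_1<\dots<i_p$, and the examples at all other positions. Let $\xi_l$ be the example at position $i_l$, with vector $Y_j(x_{i_l})$, and let $F=r_{i_1}\cdots r_{i_p}$. We evaluate $F$ by running the learner. One draw of $\omega$, with its resampling, uses at most $m+p\le2m$ labels from one task.

*Learning across tasks.* Start with $M_j=0$ and zero subspaces, and perform $T=\lceil\delta^{-2}\rceil$ rounds. In each round, apply Lemma 3 to every $G_j$ of the current learner. Then replace the chains by the enlarged ones and add $\hat G_j$ to $M_j$. Output the learner used in a uniformly random round.

Let $M^t$, $\hat G^t$ and $\bar G^t$ be the concatenations over $j$ of the $M_j$ after round $t$, of the $\hat G_j$ in round $t$, and of the $\Pi'_pG_j$ in round $t$. Let $\eta_t=\|\hat G^t-\bar G^t\|$, so that $\mathbf E\,\eta_t\le\delta\sqrt d$.

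The enlarged chains contain the old tensors $M_j$, so (3) gives $\langle M^{t-1},\bar G^t\rangle\le0$. Since $\|\bar G^t\|^2\le d$,
$$\|M^t\|\le\sqrt{\|M^{t-1}\|^2+d}+\eta_t .$$
By induction, $\|M^T\|\le\sqrt{dT}+\sum_t\eta_t$. Now $M^T=\sum_t\hat G^t$, so the two guarantees of Lemma 3 give, for all $k,j$,
$$\mathbf E\,\frac1T\sum_t\langle G_j^t,\beta_{kj}^{\otimes p}\rangle\le\sqrt{d/T}+\delta\sqrt d+2\delta\le4\delta\sqrt d.\tag{4}$$

Run the output learner on a fresh task. Fix $k,j$, and put $z_i=r_iK^{(k)}(x_i,x'_j)$ and $a_{kj}=\sum_iz_i$. By (2), $e_p(z)=\Lambda^q\langle S_{j,p}(m),\beta_{kj}^{\otimes p}\rangle$. By (4) and the choice of $\delta$, we get $\mathbf E\,e_p(z)\le1$. Since $2^pp!\le(2\sqrt{pm})^p$, Lemma 2 gives
$$\mathbf E\,a_{kj}^p\le(200\sqrt{pm})^p.\tag{5}$$

*Error.* Let $K=\sum_k\lambda_kK^{(k)}$ be the good combination for the fresh task, and let $g,\hat g,J$ be as in Lemma 1. Since $r_i=\ell_i|r_i|$, the number of mistakes satisfies
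$$\sum_i|r_i|\le\sum_i[1-\ell_ig(x_i)/\gamma]_++\frac1\gamma\sum_i|g(x_i)-\hat g(x_i)|+\frac1\gamma\sum_ir_i\hat g(x_i).$$
By Jensen's inequality,
$$\sum_ir_i\hat g(x_i)=\sum_k\frac{\lambda_k}{J_+}\sum_{j\in J}\ell'_ja_{kj}\le J_+^{-1/p}\Big(\sum_{k,j}a_{kj}^p\Big)^{1/p}.$$
We now average over the preprocessing as well. By Hölder's inequality, Lemma 1 and (5), the right side times the indicator of success has expectation at most
$$\Big(\frac2{\pi d}\Big)^{1/p}(sd)^{1/p}\,200\sqrt{pm}.$$
Failure contributes at most $\epsilon/4$ to the expected fraction of mistakes. That fraction is therefore at most
$$\frac\epsilon4+\epsilon_0+\frac1\gamma\sqrt{\frac2{\pi d}}+\frac{200}\gamma\Big(\frac{2s}\pi\Big)^{1/p}\sqrt{\frac pm}\ \le\ \epsilon_0+\epsilon.$$
To obtain a classifier with this expected error, choose $i\in[m]$ uniformly and return the prediction rule in force after $i-1$ examples.

*Time.* All chains have width $O(Tp^2/\delta^2)$, so after preprocessing the time is $\mathrm{poly}(n,d,m,1/\delta)$. Finally, $\binom mp\le(em/p)^p\le(s/\pi)^2(2/\gamma\epsilon)^{O(q)}$, which gives the stated bounds. ∎

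Theorem 1 can be compared with several earlier approaches to transfer. The joint penalty of [21], suggested in [4], works with a given similarity function. Trace-norm regularization [20] is efficient, but its label bound is linear in the dimension of the shared feature space. Maurer, Pontil and Romera-Paredes [18] give statistical guarantees for a shared dictionary, assuming that a nonconvex objective can be minimized.

Rates of the form $k^{1/q}$ for $k$ hidden features have appeared in work based on sum-of-squares relaxations. Hazan and Ma [13] obtain such code lengths for dictionary learning from $n^{O(q)}$ fully observed vectors. Kong et al. [16] obtain such task sizes for separated mixtures of Gaussian regressions in time $\mathrm{poly}(n,k^{q^2})$; see also [8]. These costs become superpolynomial when $q$ is large enough to give logarithmic rates. In Theorem 1(a), only the shift, margin and accuracy are raised to the power $q$.

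The proof draws on several known ideas. The outer loop is Blackwell approachability [6], the use of high moments follows the $p$-norm Perceptron [12], and the $S_{j,l}$ are discrete path signatures [15]. Chains of subspaces were used to estimate moment tensors of finite mixtures by Li and Liu [17] and by Diakonikolas and Kane [7], and a related truncation appears in quantum state learning [2]. Our tensors need not be such moments, because each mistake depends on the earlier examples. Lemma 3 handles this dependence by resampling a prefix, as in the Goldreich–Levin algorithm [11].

## 4 Limits of Efficient Transfer

We now show that both $\kappa$ and $1/\gamma$ must be raised to a power proportional to $q$.

A *statistical query* (SQ) [14] of tolerance $\theta$ is a function $\phi$ from tasks to $[-1,1]$. The answer is any number within $\theta$ of the mean of $\phi(P)$ over the environment. A query may inspect the entire distribution $P$. An SQ meta-learner knows $D$, makes $Q$ adaptive queries, and outputs a learner. It has unlimited computation. We also allow the output learner to know the new task's marginal and to choose which points are labeled.

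Apart from sampling $D$, the algorithm of Theorem 1 only estimates means of quantities with bounded second moments. After truncation it is an SQ meta-learner, with $Q$ and $1/\theta$ polynomial in its running time.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $q,\kappa\ge1$ be integers, $\gamma\le1/2$ and $\tau\le2^{-q-2}$. There is a family of $(0.02,\gamma,\tau,1)$-good environments of shift $\kappa$, over common base functions with $B\le n\le2\kappa\tau^{-1/q}\gamma^{-4}$, such that every SQ meta-learner with*
$$Q/\theta^2\le(c\kappa/\gamma^2)^{2q+1}$$
*whose learner uses at most $c\,\tau^{-1/q}/\gamma^2$ labels has error at least $0.09$ on some member of the family.*

This shows that Corollary 1 cannot hold with $\zeta=o(1)$ for SQ algorithms. Indeed, suppose that $Q/\theta^2\le(nB\kappa/\tau\gamma)^C$ for an integer $C\ge1$. Put $u=\kappa/\gamma^2$, $q=7C$ and $\tau=u^{-7}$. Then $n\le2u^3$, so $Q/\theta^2\le4^Cu^{2q}$, and Theorem 2 applies for large $u$. It requires $cu^{1/C}/\gamma^2$ labels, whereas $O(\log u/\gamma^2)$ suffice when the similarity function is known. The gap is present even when $\kappa=1$.

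The construction hides codewords with high independence inside each task, in the manner of planted constraint satisfaction problems [10].

**Proof:** Let $A$ be the largest power of two with $4A^q\le1/\tau$. Then $A\ge2$ and $A\ge\tau^{-1/q}/8$. Let $L$ be the largest power of two not exceeding $(200\gamma)^{-2}$ if this is at least $2^{14}$, and let $L=1$ otherwise. In both cases $L\le\gamma^{-2}$ and $L=\Omega(\gamma^{-2})$. Let $H$ be an $L\times L$ Hadamard matrix.

*The code.* We use the standard dual BCH construction [1]. Let $\mathbb F$ be the field with $A$ elements. For a *seed* $\mu\in\mathbb F_2\times\mathbb F^q$ and $a\in\mathbb F$, put
$$c_\mu(a)=(-1)^{\mu_0+\mathrm{Tr}(\mu_1a+\mu_2a^3+\dots+\mu_qa^{2q-1})}.$$
Call $U\subseteq\mathbb F$ a *check* if $|U|$ is even and $\sum_{a\in U}a^{2i-1}=0$ for $1\le i\le q$. For a uniform seed, $\mathbf E\prod_{a\in U}c_\mu(a)$ is $1$ if $U$ is a check and $0$ otherwise. Checks are closed under symmetric difference.

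A nonempty check has at least $2q+2$ elements. Otherwise it has at most $2q$ elements, and by squaring all its power sums of orders $1,\dots,2q$ vanish. The Vandermonde determinant then shows that it has no nonzero element, and $\{0\}$ has odd size.

*The environments.* For $z\in[\kappa]^{\mathbb F}$ and $b\in\{-1,1\}^{\mathbb F\times[L]}$, put $y_{a,i}=\sum_hH_{ih}b_{a,h}/\sqrt L$. The task $P_{z,b}$ draws $a\in\mathbb F$, $i\in[L]$ and a *tag* uniformly. A tag consists of an index in $[2L]$, a seed and a sign. The example is $x=(a,z_a,i,\text{tag})$, and its label is $\operatorname{sign}y_{a,i}$.

An environment is specified by a *secret*, consisting of injections $\sigma_a:[L]\to[2L]$ for $a\in\mathbb F$ and signs $w(a,h,t)$ for $a\in\mathbb F$, $h\in[L]$, $t\in[\kappa]$. It draws $z$ and seeds $\mu^1,\dots,\mu^{2L}$ uniformly, and outputs $P_{z,b}$ with
$$b_{a,h}=w(a,h,z_a)\,c_{\mu^{\sigma_a(h)}}(a).$$
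For every secret the pooled marginal is uniform, and the shift is $\kappa$.

*Goodness.* For $x=(a,t,i,\cdot)$ and $x'$ with tag $(h',\mu',\eta')$, define
$$K(x,x')=\eta'c_{\mu'}(a)\sum_hH_{ih}\,w(a,h,t)\,\mathbf 1[\sigma_a(h)=h']\ \in\{-1,0,1\}.$$
Take one base function for each $(a,t,h,h')$. It equals $\eta'c_{\mu'}(a)H_{ih}/\sqrt L$ when $x$ begins with $(a,t)$ and the tag of $x'$ has index $h'$, and it is zero otherwise. Then $n=2A\kappa L^2$ and $\|v\|=1$, and $K$ is admissible with $B=A\kappa L^2$.

Let $R$ consist of the points whose tag satisfies $\mu'=\mu^{h'}$ and $\eta'=\ell'$. Then $\Pr[R]=1/(4A^q)\ge\tau$ and $g(x)=y_{a,i}/(2\sqrt L)$. The average hinge loss is thus at most $\Pr[|y_{a,i}|<2\gamma\sqrt L]$. This is zero if $L=1$. Otherwise $2\gamma\sqrt L\le0.01$. Over the draw of the task, $\sqrt L\,y_{a,i}$ is a sum of $L$ independent uniform signs, which takes each value with probability at most $L^{-1/2}$. The loss is then at most $0.01+L^{-1/2}<0.02$.

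*Uniform tasks need many labels.* Suppose that $(z,b)$ is uniform and that a learner sees $m\le AL/300$ labels. Let $f_{a,i}\in[-1,1]$ be its prediction averaged over tags, and let avg denote the average over $(a,i)$. Given $z$ and the learner's coins, $f$ takes at most $2^m$ values. The map $b\mapsto y$ is orthogonal, so the maximal inequality for Rademacher sums gives
$$\mathbf E\operatorname{avg}(fy)\le\sqrt{2m\ln2/(AL)}<0.07.$$
On the other hand, $\operatorname{avg}y^2=1$ and $\operatorname{avg}(1-f\ell)^2\le4\,\mathrm{err}$, where err is the classifier's error. Hence
$$\operatorname{avg}(fy)=\operatorname{avg}|y|-\operatorname{avg}\big(|y|(1-f\ell)\big)\ge\operatorname{avg}|y|-2\sqrt{\mathrm{err}}.$$
Khintchine's inequality with its sharp constant gives $\mathbf E|y_{a,i}|\ge1/\sqrt2$. It follows that $\mathbf E\,\mathrm{err}\ge0.1$.

*Queries do not reveal the secret.* Choose the secret uniformly and fix a query. Expand it as
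$$\phi(P_{z,b})=\sum_S\phi_S(z)\prod_{(a,h)\in S}b_{a,h},\qquad\text{with }\sum_S\mathbf E_z\phi_S^2\le1.$$
Write $S_a=\{h:(a,h)\in S\}$ and $I(S)=\{a:S_a\ne\emptyset\}$. Call $S$ *active* if $\{a:h'\in\sigma_a(S_a)\}$ is a check for every $h'\in[2L]$.

Let $\Delta$ be the mean of $\phi$ in the environment minus its mean for uniform $(z,b)$. Averaging over the seeds gives
$$\Delta=\sum_{S\ne\emptyset\text{ active}}\kappa^{-|I(S)|}\sum_{z_{I(S)}}\mathbf E[\phi_S\mid z_{I(S)}]\prod_{(a,h)\in S}w(a,h,z_a).$$
Distinct pairs $(S,z_{I(S)})$ give distinct monomials in $w$. A nonempty active set has $|I(S)|\ge2q+2$. Therefore
$$\mathbf E_w\Delta^2\le\kappa^{-(2q+2)}\sum_{S\ne\emptyset\text{ active}}\mathbf E_z\phi_S^2.\tag{6}$$

Fix $S$ with $|I(S)|\ge2q+2$. Choose $2q+1$ elements of $I(S)$, and condition on the injections at all other elements of $\mathbb F$. At most one choice of the remaining images $\sigma_a(S_a)$ makes $S$ active, since two choices would produce a nonempty check of size at most $2q+1$. These images are independent, and each is uniform over $\binom{2L}{|S_a|}\ge2L$ sets. So $S$ is active with probability at most $(2L)^{-(2q+1)}$, and (6) gives
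$$\mathbf E\Delta^2\le(2\kappa L)^{-(2q+1)}.$$

Now run the meta-learner, answering every query with its mean for uniform $(z,b)$. The resulting queries and learner are independent of the secret. Averaged over the signs $w$, the pair $(z,b)$ of a fresh task is exactly uniform. For small $c$, this learner therefore has average error at least $0.1$. By Chebyshev's inequality, the probability that some answer was invalid is at most $Q\theta^{-2}(2\kappa L)^{-(2q+1)}\le0.01$, again for small $c$. An oracle that gives these answers whenever they are valid thus forces average error at least $0.09$. ∎

For unrestricted marginals, the same arguments determine the exponent exactly. As the precision $1/\theta$ grows, the number of labels falls in steps, and the steps occur at the integer powers of $B$.

**Theorem 3** *Fix $q\ge1$, $\gamma\le1/2$, $\tau\le2^{-q-2}$ and a real number $\nu$ with $q<\nu<q+1$. Consider SQ meta-learners that make $\mathrm{poly}(n,B)$ queries of tolerance $B^{-\nu}$. For large $B$, the least number of labels with which they can guarantee error at most $0.08$ on all $(0.02,\gamma,\tau,1)$-good environments lies between $\Omega(\tau^{-1/q}/\gamma^2)$ and $O(q\,\tau^{-1/q}/\gamma^2)$, with absolute implied constants.*

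**Proof:** Feldman, Guzmán and Vempala [9] show that the mean of a distribution on the unit ball of $\mathbb R^N$ can be estimated to Euclidean error $\delta$ with $2N$ queries of tolerance $\Omega(\delta)$. In case (b) of Theorem 1 we have $\|Y_j\|\le1$, so each $G_j$ is such a mean, with $N=n^{2q}$. Take $\epsilon=0.05$, and use this estimator and the full tensor spaces in place of Lemma 3. Since $\delta=\Theta(B^{-q})$ for fixed $q,\gamma,\tau$, the upper bound follows.

For the lower bound, use the construction of Theorem 2 with $\kappa=\lfloor B/(AL^2)\rfloor$, so that $n=O(B)$. For any injections, (6) gives $(\mathbf E_w\Delta^2)^{1/2}=O(B^{-q-1})$. Moreover, $\Delta$ is a polynomial of degree at most $AL$ in uniform signs. The hypercontractive inequality [19] states that such a polynomial satisfies $(\mathbf E|\Delta|^t)^{1/t}\le(t-1)^{AL/2}(\mathbf E\Delta^2)^{1/2}$ for $t\ge2$. Hence, for every constant $t\ge2$,
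$$\Pr[|\Delta|>B^{-\nu}]=O(B^{-t(q+1-\nu)}).$$
For a large enough $t$, all the polynomially many answers are valid with probability $1-o(1)$. The rest of the proof of Theorem 2 is unchanged. ∎

## 5 Open Questions and Discussion

The algorithm of Theorem 1 outputs a learning rule that competes with the hidden library, but it does not output a library. Can the same label bounds be reached by a method that returns explicit similarity functions, which could then be passed to the algorithm of [4]?

Theorems 2 and 3 concern statistical queries, and so they do not cover algebraic methods such as Gaussian elimination. It would be valuable to derive the same tradeoff for all efficient algorithms from a standard hardness assumption.

Some quantitative gaps also remain. The upper and lower label bounds differ by a factor $q$, and under bounded shift we determine the exponent of the cost only up to a constant factor. Theorem 1(a) also pays a factor $\kappa^{1/q}$ for using common landmarks. This matters only when $\kappa$ exceeds every fixed power of $s/\tau$, and we do not know whether it is necessary in that range.
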